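# INVEX FUNCTIONS AND A SEMIDEFINITE SECOND ORDER CONDITION

Claude

*Autonomous unpublished manuscript*

Craven showed that a vector function is locally $K$-invex if a quadratic expression, containing a free coefficient $Q$, is $K$-positive definite. Suppose that the expression is only semidefinite, but throughout a region of $\mathbb R^n$. For twice continuously differentiable functions, and polyhedral cones other than subspaces, the Orlicz conditions on $Q$ which then imply local invexity are determined exactly. For $n=1$, integrability is enough. For $n=2$, integrability of $\Phi(\|Q\|)$ is enough if and only if $\int^\infty t^{-2}\log\Phi(t)\,dt$ diverges. For $n\ge3$, boundedness is enough, and smooth examples show that no finite $\Phi$, however fast it grows, can replace it.

## 1. Introduction

Let $\Omega\subset\mathbb R^n$ be open, let $f:\Omega\to\mathbb R^r$ be twice continuously differentiable, and let $K\subset\mathbb R^r$ be a closed convex cone, with dual cone $K^*$. Following Craven [3], who extended a concept of Hanson [8], call $f$ *$K$-invex in a neighbourhood at $u$* if each $x$ near $u$ admits a vector $\eta=\eta(x,u)$ with

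$$f(x)-f(u)-f'(u)\eta\in K. \tag{1}$$

Take $f=(f_0,g)$ and $K=\mathbb R_+\times S$. Then (1) makes the Kuhn-Tucker conditions at $u$ sufficient for a local minimum of the problem

$$\text{Minimize } f_0(x)\ \text{ subject to } -g(x)\in S. \tag{2}$$

For a quadratic map $Q:\mathbb R^n\to\mathbb R^n$, write $Q[v]$ for its value at $v$, and set $\|Q\|=\max_{\|v\|=1}\|Q[v]\|$. Write $f''(u)[v]$ for the second derivative in the direction $v$. Theorem 2 of [3] concerns the condition

$$f''(u)[v]-f'(u)Q[v]\in K\quad\text{for all } v\in\mathbb R^n. \tag{3}$$

If $K$ is pointed, then (3) is necessary, for some $Q$, in order that (1) hold with a $C^2$ function $\eta$ vanishing at $x=u$. It is sufficient if the left side lies in $\operatorname{int}K$ for all $v\ne0$.

The gap between these statements cannot be closed at a single point. For convexity, the corresponding gap disappears when semidefiniteness is imposed on a region. Accordingly, a measurable field $Q(u)$ which satisfies (3) at almost every $u\in\Omega$ will be called a *correction* for $f$. Its mere existence is not enough, since $f(x)=x^3$ has the correction $2v^2/x$. The question is how large a correction may be, if invexity is still to follow.

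Throughout, $\Phi:[0,\infty)\to[0,\infty)$ is convex and strictly increasing, with $\Phi(0)=0$.

**THEOREM 1.** *Let $K$ be a polyhedral cone which is not a subspace. Consider the assertion that every $C^2$ function $f$ on an open subset of $\mathbb R^n$, having a correction $Q$ with $\Phi(\|Q\|)$ locally integrable, is $K$-invex in a neighbourhood at each point.*

*(i) For $n=1$, the assertion is true for every $\Phi$.*

*(ii) For $n=2$, it is true if and only if*

$$\int^\infty\frac{\log\Phi(t)}{t^2}\,dt=\infty. \tag{4}$$

*(iii) For $n\ge3$, it is false for every $\Phi$.*

*Whenever it is false, there is a $C^\infty$ counterexample satisfying (3) at every point.*

Scaling might suggest that $Q\in L^n$ is the critical condition, but for $n\ge2$ no finite power suffices. In the plane, growth of $\Phi$ like $\exp(t/\log t)$ suffices, and growth like $\exp(t/\log^2t)$ does not. Theorem 2 below shows that a bounded correction suffices for every $n$ and every closed convex cone, and gives the best radius for the neighbourhood when $n\ge2$. Theorem 3 gives an explicit radius for unbounded corrections in the plane.

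The closest earlier results, after [3], concern geodesic convexity. A smooth $Q$ consists of the Christoffel symbols of a linear connection, and (3) says that each $\lambda^Tf$, with $\lambda\in K^*$, is convex along its geodesics. Local invexity is then classical; see Pini [11] and Udrişte [12]. Wang and Ye [13] study which functions admit a smooth connection of this kind. Theorem 2 extends the classical argument by smoothing. For unbounded $Q$ the geodesics are no longer available, and I know of no earlier result corresponding to (ii) or (iii).

Sufficient conditions of other kinds appear in [7] and [9]. The description of invexity by stationary points, used below, is due to Craven and Glover [4] and Ben-Israel and Mond [1]. Maximum principles for inequalities like (5) below, with bounded coefficient, are studied in [2]. The integral in (4) is of Osgood type, and also occurs for mappings of finite distortion [10].

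## 2. Conditions on the correction sufficient for invexity

A correction for $f$ is also a correction for $h=\lambda^Tf$, with the cone $\mathbb R_+$, whenever $\lambda\in K^*$. For real functions this cone is always understood. It follows that

$$h''[v]\ge-q\,\|h'\|\,\|v\|^2 \tag{5}$$

almost everywhere, with $q=\|Q\|$. Conversely, (5) yields the correction $Q[v]=-q\|v\|^2\,\nabla h/\|\nabla h\|$, taken as zero at stationary points, and this has norm at most $q$.

The first lemma combines a standard continuation argument with Schur's estimate for the chord of a curve.

**LEMMA 1.** *Let $A>0$ and $0<d=\|y-x\|<2/A$. Set $\ell=(2/A)\arcsin(Ad/2)$, so that $d\le\ell\le\pi d/2$. Let $P$ be a continuous field of quadratic maps on the closed ball $\bar B(x,\ell)$, with $\|P\|\le A$. Then there is a $C^2$ curve $\sigma:[0,1]\to\bar B(x,\ell)$, from $x$ to $y$, with $\ddot\sigma=-P(\sigma)[\dot\sigma]$ and $\|\dot\sigma\|\le40d$.*

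Proof. Extend $P$ to $\mathbb R^n$ by composing it with the projection onto the ball. Consider any solution of $\ddot\sigma=-\theta P(\sigma)[\dot\sigma]$, with $0\le\theta\le1$, which joins $x$ to $y$ and has length $s\le\pi/A$.

Since $\|\ddot\sigma\|\le A\|\dot\sigma\|^2$, Gronwall's inequality shows that the speed never vanishes, and that any two speeds have ratio at most $e^{As}$. Hence $\|\dot\sigma\|\le e^\pi s$. The curvature is at most $A$, so projection onto the tangent at the arclength midpoint gives

$$d\ge\int_{-s/2}^{s/2}\cos(A\tau)\,d\tau=(2/A)\sin(As/2).$$

Thus $s\le\ell<\pi/A$.

Let $U$ be the set of $C^1$ curves from $x$ to $y$ with length less than $\pi/A$ and maximum speed less than $e^\pi\pi/A$. It is bounded, is open among $C^1$ curves with these ends, and contains the affine curve $\sigma_0$. The boundary value problem has the form $\sigma=\sigma_0+\theta T\sigma$, with $T$ compact, and the estimates show that no solution lies on $\partial U$. Homotopy invariance of the Leray-Schauder degree [5] gives a solution in $U$ for $\theta=1$. Its length is at most $\ell$, and its speed is at most $e^\pi\pi d/2<40d$. □

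**LEMMA 2.** *Let $x,y,d,A,\ell$ be as in Lemma 1, and let $\delta>0$ and $D=\bar B(x,\ell+\delta)\subset\Omega$. Let $f'$ have Lipschitz constant $L$ on $D$. Let $f$ have a locally integrable correction $Q$, the mean of $\|Q\|$ over every ball of radius $\delta$ in $D$ being at most $A$. Then there is a curve $\sigma$ from $x$ to $y$, with $\|\dot\sigma\|\le40d$, such that*

$$\operatorname{dist}\big(f(y)-f(x)-f'(x)\dot\sigma(0),\,K\big)\le C_0L\delta d, \tag{6}$$

*where $C_0$ is an absolute constant. If $K=\mathbb R_+$, then also*

$$f(\sigma(t))\le(1-t)f(x)+tf(y)+C_0L\delta d\,t\qquad(0\le t\le1). \tag{7}$$

Proof. For $z\in\bar B(x,\ell)$, let $f_\delta(z)$ and $Q_\delta(z)$ be the means of $f$ and $Q$ over $B(z,\delta)$. Then $f_\delta$ is $C^2$, $Q_\delta$ is continuous, and $\|Q_\delta\|\le A$. Also $\|f'_\delta-f'\|\le L\delta$, so that $\|f'_\delta(z)-f'(w)\|\le2L\delta$ for $w\in B(z,\delta)$. Averaging (3) over $B(z,\delta)$ therefore gives

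$$\operatorname{dist}\big(f''_\delta(z)[v]-f'_\delta(z)Q_\delta(z)[v],\,K\big)\le2L\delta A\|v\|^2 .$$

Take $\sigma$ from Lemma 1, with $P=Q_\delta$, and set $F=f_\delta\circ\sigma$. Since $Ad<2$,

$$\operatorname{dist}(\ddot F,K)\le2L\delta A(40d)^2\le6400L\delta d .$$

Two integrations give (6) and (7) for $f_\delta$, with the constant $3200$. Since $f-f_\delta$ has Lipschitz constant $L\delta$, replacing $f_\delta$ by $f$ adds at most $41$ to this constant. □

**THEOREM 2.** *Let $K$ be any closed convex cone. Let $f$ have a correction with $\|Q\|\le A$ on $B(u,R)$, where $0<R\le\pi/A$. Then (1) has a solution $\eta$, with $\|\eta\|\le40\|x-u\|$, whenever*

$$\|x-u\|<(2/A)\sin(AR/2).$$

*For $R=\pi/A$ this radius is $2/A$. When $n\ge2$ and $K$ is not a subspace, the constant $2$ cannot be increased, even if the hypothesis holds on an arbitrarily large ball.*

Proof. Let $x\ne u$, and apply Lemma 2 to the pair $u,x$. Here $\ell<R$, so the lemma applies for all small $\delta$, with a fixed $L$. Let $\eta$ be a limit point of the vectors $\dot\sigma(0)$ as $\delta\to0$. Then (6) gives (1). The last statement follows from Example 3. □

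Now allow $Q$ to be unbounded. Call $Q$ an *Osgood correction* on $\Omega$ if the mean of $\|Q\|$ over every ball of radius $\delta\le1$ in $\Omega$ is at most $A(\delta)$, where $A$ is positive and nonincreasing, and

$$\int_0^1\frac{d\delta}{\delta A(\delta)}=\infty. \tag{8}$$

If $\Phi(\|Q\|)$ is integrable on $\Omega$, then Jensen's inequality allows $A(\delta)=\Phi^{-1}(C\delta^{-n})$. By Tonelli's theorem,

$$\int_1^\infty\frac{d\tau}{\tau\,\Phi^{-1}(\tau)}=\int_{\Phi^{-1}(1)}^\infty\frac{\log\Phi(t)}{t^2}\,dt. \tag{9}$$

So (4) implies (8) for this $A$.

The next lemma holds in every dimension. Its proof is a chain argument, as for Harnack's inequality.

**LEMMA 3.** *Let the real $C^2$ function $h$ have an Osgood correction on $\Omega$. Let $\gamma$ be a rectifiable curve in $\Omega$ joining $b$ to $a$, with $h\le h(a)$ on $\gamma$ and $h(b)<h(a)$. Then $h'(a)\ne0$.*

Proof. Assume that $h(a)=0$. Choose $0<\varepsilon<1$ so that the closed $3\varepsilon$-neighbourhood of $\gamma$ lies in $\Omega$, and let $L>0$ bound $\|h''\|$ there. Set

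$$E=2C_0L,\qquad\delta_j=160^{-j},\qquad\rho_j=\min\{\varepsilon,1/A(\delta_j)\},$$

considering only those $j$ for which $\delta_j\le\varepsilon$. The $\rho_j$ are nonincreasing, and $\sum\rho_j=\infty$ by (8).

Say that $z\in\gamma$ has *property $P_j$* if, for each $\rho\in(0,\rho_j]$, there is a point $y$ with

$$\|y-z\|\le\rho/2,\qquad h(y)\le-E\delta_j\rho .$$

The point $b$ has $P_j$ for all large $j$, with $y=b$.

Suppose that $z$ has $P_j$, and let $z'\in\gamma$ satisfy $\|z'-z\|\le\rho_j/2$. It will be shown that $z'$ has $P_{j+1}$. Take the point $y$ belonging to $z$ and $\rho=\rho_j$, so that $\|y-z'\|\le\rho_j$. If $y=z'$, the claim is immediate. Otherwise apply Lemma 2 to the pair $z',y$, with $\delta=\delta_j$ and $A=1/\rho_j$; note that $\ell+\delta_j<3\varepsilon$. Since $h(z')\le0$, inequality (7) gives

$$h(\sigma(t))\le-\tfrac12E\delta_j\rho_jt,\qquad\|\sigma(t)-z'\|\le40\rho_jt .$$

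For $\rho\le\rho_{j+1}$, the point $\sigma(t)$ with $t=\rho/(80\rho_j)$ meets the requirements of $P_{j+1}$.

Since $\gamma$ has finite length and $\sum\rho_j=\infty$, finitely many such steps reach $a$. Thus $a$ has some property $P_j$, and letting $\rho\to0$ gives $\|h'(a)\|\ge2E\delta_j$. □

To use Lemma 3, a rectifiable curve in a sublevel set is needed. In the plane its length can be controlled by counting intersections with lines.

**LEMMA 4.** *Let $n=2$, and let the real $C^2$ function $h$ have an Osgood correction $Q$ on $\Omega$. Let $D\subset\Omega$ be a closed disc, and set $D_t=\{x\in D:h(x)\le t\}$. If $a$ and $b$ are joined by a rectifiable curve in $D_t$, then they are joined in $D_t$ by a curve of length at most*

$$\|a-b\|+\int_D\|Q\| .$$

Proof. Let $a\neq b$. By the Arzelà-Ascoli theorem there is a shortest curve $\gamma$ joining $a$ to $b$ in $D_t$, and it is simple. Give the lines $\Lambda=\{x:x\cdot(\cos\theta,\sin\theta)=p\}$, where $0\le\theta<\pi$ and $p\in\mathbb R$, the measure $d\Lambda=d\theta\,dp$. If $k(\Lambda)$ is the number of points of $\gamma\cap\Lambda$, then Crofton's formula [6, 3.2.26] states that

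$$\int k(\Lambda)\,d\Lambda=2\operatorname{length}(\gamma). \tag{10}$$

Where $h'\ne0$, write $\nabla h/\|\nabla h\|=\nu=(\cos\theta,\sin\theta)$, now with $\theta$ taken modulo $2\pi$. Set $\tau=(-\sin\theta,\cos\theta)$ and $p=x\cdot\nu$. The $C^1$ map $x\mapsto(\theta,p)$ assigns to $x$ the oriented tangent line of its level curve. Since $dp=\nu\cdot dx+(x\cdot\tau)\,d\theta$, its Jacobian has absolute value

$$|\partial_\tau\theta|=|h''[\tau]|/\|h'\| .$$

Let $G$ be the set of points of $D$ at which $h'\ne0$ and $h''[\tau]\le0$. Let $N(\Lambda)$ count the points of $G$ whose tangent line is $\Lambda$. By (5), the Jacobian is at most $\|Q\|$ in absolute value almost everywhere on $G$. The area formula [6, 3.2.3] gives

$$\int N(\Lambda)\,d\Lambda\le\int_D\|Q\| . \tag{11}$$

Fix a line with $k(\Lambda)$ finite. Let $y,z$ be points of $\gamma\cap\Lambda$ which are consecutive along $\Lambda$. The arc of $\gamma$ between them is not the segment $[y,z]$, so it is strictly longer. By minimality, $[y,z]$ is not contained in $D_t$. Hence the maximum of $h$ on $[y,z]$ exceeds $t$, and is attained at an interior point $x$.

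Lemma 3, applied to the segment from $y$ to $x$, shows that $h'(x)\ne0$. Therefore $x\in G$, and its tangent line is $\Lambda$. Different pairs $y,z$ give different points $x$, so

$$k(\Lambda)\le1+N(\Lambda).$$

If $\Lambda$ misses $[a,b]$ and $k(\Lambda)=1$, then $\Lambda$ supports $\gamma$. There are at most two such lines in each direction, so they form a null set. For almost every line missing $[a,b]$, therefore, either $k=0$ or $2\le k\le1+N$, and in both cases $k\le2N$. The lines meeting $[a,b]$ have measure $2\|a-b\|$. Thus

$$\int k\,d\Lambda\le2\|a-b\|+2\int N\,d\Lambda,$$

and the result follows from (10) and (11). □

**THEOREM 3.** *Let $n=2$, let $K$ be any closed convex cone, and let $f$ have an Osgood correction $Q$ on $\Omega$. Let $D=\bar B(u,R)\subset\Omega$, and set*

$$R_0=R-\tfrac12\int_D\|Q\| .$$

*Then $R_0>0$ for suitable $R$, and*

$$f(x)-f(u)\in\operatorname{cl}\big(K+f'(u)\mathbb R^2\big)\quad\text{whenever }\|x-u\|<R_0. \tag{12}$$

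*In particular, $f$ is $K$-invex in a neighbourhood at $u$ if $K$ is polyhedral.*

Proof. By (8), there are arbitrarily small $R$ with $RA(R)<2/\pi$. For these, $\int_D\|Q\|\le\pi R^2A(R)<2R$, so $R_0>0$.

The dual cone of $K+f'(u)\mathbb R^2$ consists of those $\lambda\in K^*$ with $\lambda^Tf'(u)=0$. So, if (12) fails at $x=b$, there is $\lambda\in K^*$ for which $h=\lambda^Tf$ satisfies $h'(u)=0$ and $h(b)<h(u)$.

Let $c$ be the infimum of those $t$ for which $u$ and $b$ are joined by a rectifiable curve in $D_t$. Then $h(u)\le c<\infty$. By Lemma 4 and the Arzelà-Ascoli theorem, there is a Lipschitz curve $\gamma:[0,1]\to D_c$, from $u$ to $b$, with

$$\operatorname{length}(\gamma)\le\|b-u\|+\int_D\|Q\|<2R-\|b-u\| .$$

This is too short to reach $\partial D$. By Lemma 3, applied to the arcs ending at $b$, no point of $\gamma$ at level $c$ is stationary. In particular $h(u)<c$, so both ends of $\gamma$ lie below level $c$.

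For small $\varepsilon>0$, the rectifiable curve

$$\gamma_\varepsilon(s)=\gamma(s)-\varepsilon s(1-s)\nabla h(\gamma(s))$$

joins $u$ to $b$ in $D$. Taylor's formula gives, for every $s$,

$$h(\gamma_\varepsilon(s))\le h(\gamma(s))-\tfrac12\varepsilon s(1-s)\|h'(\gamma(s))\|^2<c .$$

The maximum of $h$ on $\gamma_\varepsilon$ is thus less than $c$, contrary to the definition of $c$. This proves (12). If $K$ is polyhedral, then $K+f'(u)\mathbb R^2$ is closed. □

For problem (2) in two variables, (12) already makes the Kuhn-Tucker conditions sufficient, whatever the closed convex cone $S$. Indeed, if $\lambda=(1,\theta)$ is the multiplier, and $x$ is feasible with $\|x-u\|<R_0$, then

$$f_0(x)\ge\lambda^Tf(x)\ge\lambda^Tf(u)=f_0(u).$$

There is also a global consequence. Let $\Omega=\mathbb R^2$, let $K$ be polyhedral, let $e^{\|Q\|}$ be locally integrable, and let $Q\in L^2(\mathbb R^2)$. Then $\int_D\|Q\|=o(R)$, so $R_0\to\infty$, and (1) is solvable for all $x$ and $u$.

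Proof of Theorem 1. For $n=1$, write $Q[v]=qv^2$. Convexity of $\Phi$ shows that $q$ is locally integrable. On an interval containing $u$, set $w(s)=\exp\int_u^sq$. Then $(f'/w)'=(f''-qf')/w\in K$ almost everywhere. Hence $f'(s)-w(s)f'(u)$ lies in $K$ for $s>u$, and in $-K$ for $s<u$. Integration gives (1), with $\eta=\int_u^xw$.

For $n=2$, sufficiency of (4) follows from (9) and Theorem 3, applied on a small disc. The negative statements follow from Examples 1 and 2. □

## 3. Examples

Each of the first three examples gives a real $C^\infty$ function $h$ which satisfies (5) everywhere, together with a stationary point $u$ and points $x$ where $h(x)<h(u)$. If $K$ is not a subspace, choose $\omega\in K\setminus(-K)$ and set $f=h\omega$. The correction for $h$ is then a correction for $f$, but (1) fails at these points $x$. Taking $f_0=h$ and $g=0$ in (2) shows that the Kuhn-Tucker conclusion fails as well.

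Let $\chi$ be a smooth function, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$, with $0\le\chi'\le2$.

**EXAMPLE 1** (necessity of (4) in the plane). Suppose that the integral in (4) converges, and set $a_j=\Phi^{-1}(2^{j/2})$ for $j\ge1$. By (9), $\sum1/a_j<\infty$. Define

$$w_j=\frac2{a_j}+\frac1{j^2},\qquad s_j=\sum_{i\ge j}w_i,\qquad p(s)=\sum_{j\ge1}2^{-j}\chi\Big(\frac{s-s_{j+1}}{w_j}\Big).$$

Since $w_j\ge j^{-2}$, every differentiated series converges uniformly, so $p$ is $C^\infty$. It vanishes for $s\le0$, is positive for $s>0$, and is constant for $s\ge s_1$. On $[s_{j+1},s_j]$,

$$p\ge2^{-j},\qquad0\le p'\le2^{1-j}/w_j\le a_jp .$$

Set

$$h(s,y)=y^2-\int_0^sp .$$

The origin is stationary, and $h(s,0)<0$ for $s>0$. Inequality (5) holds with $q=p'/(p^2+4y^2)^{1/2}$, taken as zero where $p'=0$.

In the strip $s_{j+1}\le s\le s_j$, the bound $q\le a_j$ holds, and $q\le1$ unless $|y|<2^{-j}/w_j$. The exceptional rectangle has area $2^{1-j}$. Hence

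$$\int_{\{q>1\}}\Phi(q)\le\sum_j2^{1-j}2^{j/2}<\infty,$$

and $\Phi(q)$ is locally integrable.

**EXAMPLE 2** (failure for every $\Phi$ when $n\ge3$). Choose $0<\alpha<\tfrac12$ and a $C^\infty$ function $\beta$ such that

- $\beta=0$ outside $(1,3)$, and $\beta>0$ on $(1,2)$;
- $\beta''\ge0$ on $[1,1+\alpha]$;
- $\beta(t)=2-t$ on $[2,2+2\alpha]$.

For instance, take $\beta(t)=e^{-1/(t-1)}$ just to the right of $1$, and interpolate smoothly. Set

$$m=\min_{[1+\alpha,2]}(|\beta|+|\beta'|)>0,\qquad M=\max(|\beta|+|\beta'|+|\beta''|),\qquad b_j=\sqrt2\,(1+4^{j+1}M/m).$$

Choose positive numbers $\varepsilon_j$ successively, so that

$$\varepsilon_j\le2^{-j^2},\qquad\varepsilon_j\le8^{-j}/\Phi(b_j),\qquad\varepsilon_{j+1}\le m\varepsilon_j/(4M). \tag{13}$$

By the first condition, $k(y)=\sum_{j\ge1}\varepsilon_j\beta(2^jy)$ is $C^\infty$. It vanishes for $y\le0$. On $I_j=[2^{-j},2^{1-j}]$, writing $t=2^jy\in[1,2]$,

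$$k(y)=\varepsilon_j\beta(t)+\varepsilon_{j+1}\beta(2t).$$

At $t=1$ this vanishes and has negative derivative. So $k$ takes negative values arbitrarily near $0$.

Let $k''_-=\max\{-k'',0\}$. For $t\le1+\alpha$ both terms are convex, so $k''_-=0$. For $t\ge1+\alpha$,

$$|k|+|k'|\ge m\varepsilon_j-2M\varepsilon_{j+1}\ge m\varepsilon_j/2 .$$

Also $|k''|\le4^jM(\varepsilon_j+4\varepsilon_{j+1})\le2M4^j\varepsilon_j$. Therefore, throughout $I_j$,

$$k''_-\le2M4^j\varepsilon_j,\qquad k''_-\le4^{j+1}(M/m)(|k|+|k'|). \tag{14}$$

On the cube $(-1,1)^n$, with coordinates $s,y\in\mathbb R$ and $z\in\mathbb R^{n-2}$, set

$$h(s,y,z)=e^sk(y)+\|z\|^2 .$$

The origin is stationary, and is not a local minimum. Differentiation gives

$$h''[v]\ge-e^s(|k|+|k'|+k''_-)\|v\|^2,\qquad\|h'\|\ge\max\big\{e^s(|k|+|k'|)/\sqrt2,\ 2\|z\|\big\}.$$

So (5) holds with $q=\sqrt2+e^sk''_-/\|h'\|$, the second term being taken as zero where $k''_-=0$.

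For $y\in I_j$, the second inequality of (14) gives $q\le b_j$. The first gives $q\le3$ unless $\|z\|\le3M4^j\varepsilon_j$. The exceptional set has volume at most $C4^j\varepsilon_j$, with $C$ independent of $j$. By (13),

$$\int_{\{q>3\}}\Phi(q)\le C\sum_j4^j\varepsilon_j\Phi(b_j)\le C\sum_j2^{-j}<\infty .$$

This completes the proof of Theorem 1. The height of each ridge of $e^sk(y)$ can be reduced without changing the bound $b_j$, and the extra variable $z$ then confines the large values of $q$ to a set as thin as desired.

**EXAMPLE 3** (the radius $2/A$). By scaling, take $A=1$. It suffices to take $n=2$, since further variables may be ignored. Fix $\rho>1$ and any $R>\rho^2+\pi$. For a positive integer $m$, set

$$w(s)=\frac{s/\rho}{\big(1+(s/\rho)^{2m}\big)^{1/(2m)}},\qquad\psi(s)=\int_0^s\frac{w}{\sqrt{1-w^2}} .$$

Then $\psi$ is smooth and even, and its graph has curvature $w'\in(0,1/\rho]$. As $m\to\infty$, $w\to1$ uniformly for $s\ge\rho$. So $m$ may be chosen with $t_1=-\psi(\rho^2)<-R-1$.

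Let $G(s,y)=y-\psi(s)$. For a unit vector $v$ with $G'v=0$,

$$G''[v]=-w'\|G'\|>-\|G'\| .$$

By compactness, there is $N>0$ such that, on $\bar B(0,R)$ and for all $v$,

$$G''[v]+N(G'v)^2\ge-\|G'\|\,\|v\|^2 .$$

Hence $\phi\circ G$ satisfies (5) with $q=1$ whenever $\phi''\ge N\phi'\ge0$.

Two such functions are $\phi_+(t)=e^{Nt}$, and the function $\phi_-$ defined by $\phi_-'(t)=\chi(t-t_1)\phi_+'(t)$ and $\phi_-=\phi_+$ for $t\ge t_1+1$. They satisfy $\phi_-'(t_1)=0$ and $\phi_-(t_1)>\phi_+(t_1)$.

On $B(0,R)$, set $h=\phi_-\circ G$ for $s\le0$, and $h=\phi_+\circ G$ for $s\ge0$. The two definitions agree near $s=0$, where $G>t_1+1$, so $h$ is smooth. The point $u=(-\rho^2,0)$ is stationary, while $x=(\rho^2,0)$ has $h(x)<h(u)$. The distance $\|x-u\|=2\rho^2$ is as near to $2$ as desired. This completes the proof of Theorem 2.

**EXAMPLE 4** (a case left undecided by the definite test). Section 3 of [3] considers

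$$f_0=\tfrac13x_1^3-x_2^2,\qquad f_1=\tfrac12x_1^2+x_2^2-1,\qquad K=\mathbb R_+^2,$$

and finds that no $Q$ gives definiteness at the local minimum $(0,1)$. For $x_2>0$, take

$$Q(x)[v]=\big(0,\ (\tfrac14v_1^2+v_2^2)/x_2\big).$$

The two components of (3) are then $(2x_1+\tfrac12)v_1^2$ and $\tfrac12v_1^2$. Both are nonnegative for $x_1\ge-\tfrac14$. So $Q$ is a bounded correction near $(0,1)$, and Theorem 2 shows that $(f_0,f_1)$ is $K$-invex in a neighbourhood at that point.
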